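# How many realizations does it take to learn a determinantal pixel process?

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection determinantal pixel process on an image with $N$ pixels is specified by a set of $n$ frequencies. We ask how many independent realizations are needed to find this set, whatever the estimator. When $n$ is proportional to $N$ and the set is uniformly random, there is a sharp threshold at $2\log\binom Nn/\log N$ realizations. Above it, the set can be recovered exactly, up to translation and symmetry. Below it, no estimator is even correlated with the truth. Thus fewer realizations are needed than there are unknown Fourier coefficients, and we show that this fails once the coefficients are moved away from 0 and 1. The key fact is that one realization carries about $\frac12\log N$ nats of information.

**Keywords:** Determinantal point processes, pixels, projection kernels, inference, sample complexity, entropy

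## 1. Introduction

A determinantal point process (DPP) on a finite set is a random subset $X$ such that $\mathbb P(I\subset X)=\det K_I$ for all $I$, where the kernel $K$ is Hermitian with eigenvalues in $[0,1]$. These processes are widely used as tractable models of repulsion. Launay, Desolneux and Galerne [8] introduced determinantal pixel processes (DPixPs), which are DPPs on a periodic image whose kernel is diagonal in the Fourier basis. They estimate the Fourier coefficients from empirical pair correlations. In their experiments, projection kernels, whose coefficients are 0 or 1, need far fewer realizations than the others.

This raises a question that does not depend on the algorithm. How much does one realization reveal about the kernel, and how many realizations determine it? We answer it for almost all projection kernels, with the exact constant.

Earlier work concerns other regimes. Brunel et al. [3] study maximum likelihood as the number of realizations grows on a fixed ground set. Urschel et al. [16] treat real kernels whose non-zero entries are bounded below. Nietner [11] proves hardness results for fermionic distributions without a fixed number of points. The closest guarantees are the Hellinger risk bounds of Baraud [1, 2]. For a family of $e^{cN}$ laws such as ours, bounds of this kind require order $N$ realizations, and they concern the law rather than the frequency set. We obtain exact recovery from order $N/\log N$ realizations, and a matching lower bound.

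Section 2 states the results. Section 3 follows the conditional kernels while the pixels are revealed in random order. Section 4 deduces what one realization says about the frequencies, and Section 5 combines several realizations. Two computations are placed in the appendices.

## 2. Projection pixel processes

### 2.1 Notations and definitions

Let $\Omega=\mathbb Z/N_1\mathbb Z\times\mathbb Z/N_2\mathbb Z$ and $N=N_1N_2$. The Fourier domain is $\widehat\Omega$, and $\langle x,\xi\rangle=x_1\xi_1/N_1+x_2\xi_2/N_2$. We fix $\rho_0>0$ and assume that $\rho=n/N\in[\rho_0,1-\rho_0]$. We set $\sigma^2=\rho(1-\rho)$. Throughout, $N$ is large, the shape of $\Omega$ is arbitrary, and $c,C$ are positive constants independent of $N$.

A *frequency set* is a subset $A\subset\widehat\Omega$ of cardinality $n$. It defines the projection kernel

$$K_A(x,y)=\frac1N\sum_{\xi\in A}e^{2i\pi\langle x-y,\xi\rangle}.\tag{1}$$

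The law $\mathbb P_A$ of the associated DPixP is carried by the $n$-point subsets of $\Omega$. Let $\mathbb U$ be the uniform law on these subsets, and $L_A=\mathbb P_A/\mathbb U$.

Let $\mathcal G$ be the group of translations $\xi\mapsto\xi_0+\xi$ and symmetries $\xi\mapsto\xi_0-\xi$. They act on $K_A$ by diagonal similarity and complex conjugation, so $\mathbb P_{gA}=\mathbb P_A$, as noted in [8]. To frequency sets $A,B$ we associate $a=(1_A-\rho)/\sigma$ and $b=(1_B-\rho)/\sigma$, which are unit vectors for $(a,b)=\frac1N\sum_\xi a(\xi)b(\xi)$. The distance and the overlap are

$$d(A,B)=\min_{g\in\mathcal G}|A\setminus gB|,\qquad q(A,B)=\max_{g\in\mathcal G}(a,b\circ g)=1-\frac{d(A,B)}{\sigma^2N}\in[0,1].\tag{2}$$

Finally, let $F_A=\sum_g(a,a\circ g)^2\ge1$, the sum being over translations.

**Definition 1 (Generic set)** *A frequency set $A$ is generic if:*

- *$|K_A(x,y)|\le\sigma N^{-1/2}\log N$ for all $x\ne y$;*
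- *$|(a,a\circ g)|\le N^{-1/2}\log N$ for all $g\in\mathcal G\setminus\{\mathrm{id}\}$;*
- *$F_A\le\sqrt{\log N}$.*

This property is invariant under $\mathcal G$.

**Proposition 2** *A uniformly random frequency set $A$ is generic with probability tending to 1, and $\mathbb E F_A\le C$. Moreover, for fixed $q_0>0$ and any $B$,*

$$\mathbb P(q(A,B)\ge q_0)\le e^{-cq_0^2N}.\tag{3}$$

**Proof** Consider a real function of $A$ that changes by at most $C/N$ when one frequency is exchanged. By the Azuma–Hoeffding inequality, it deviates from its mean by more than $u$ with probability at most $2e^{-cNu^2}$. Apply this to $(a,b\circ g)$ and to the real and imaginary parts of $K_A(x,y)$, $x\neq y$, which are centered. Apply it also to $(a,a\circ g)$, whose mean is $O(1/N)$ because $g\neq\mathrm{id}$ has at most four fixed points. In particular $\mathbb E(a,a\circ g)^2\le C/N$. Union bounds and Markov's inequality conclude. ■

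### 2.2 Main results

**Theorem 3 (Information in one realization)** *Uniformly over generic sets $A$,*

$$\mathrm{KL}(\mathbb P_A\,\|\,\mathbb U)=\tfrac12\log N+O(F_A)\qquad\text{and}\qquad\mathbb E_A\big|\log L_A-\tfrac12\log N\big|=o(\log N).$$

Equivalently, the first formula says that the DPixP has entropy $\log\binom Nn-\frac12\log N+O(F_A)$.

**Theorem 4 (Sharp threshold)** *Let $A$ be a uniformly random frequency set, and let $X_1,\dots,X_J$ be independent realizations of $\mathbb P_A$. Fix $\varepsilon\in(0,1)$ and set*

$$J^*=\frac{2\log\binom Nn}{\log N}.$$

1. *If $J\ge(1+\varepsilon)J^*$, there is an estimator $A_e$ such that $\mathbb P(d(A_e,A)=0)\to1$. The convergence is uniform over generic sets $A$.*
2. *If $J\le(1-\varepsilon)J^*$, then $q(A_e,A)\to0$ in probability for every estimator $A_e$.*

Here an estimator is a possibly randomized function of the realizations whose value is a frequency set. For $\rho=1/2$, the threshold is $J^*\sim2N/\log_2N$. The logarithmic gain disappears when the coefficients are moved towards their mean.

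**Proposition 5 (Non-projection kernels)** *Fix $t\in(0,1)$, and replace $\mathbb P_A$ in Theorem 4 by the DPixP with Fourier coefficients $\rho+t(1_A-\rho)$. If $J=o(N)$, then $q(A_e,A)\to0$ in probability for every estimator.*

## 3. Revealing the pixels in random order

For a Haar-distributed projection, the analogue of Theorem 3 reduces to a computation with Beta variables; see [15]. Random Fourier submatrices have the same limiting singular value distribution as Haar submatrices [5], but this is too coarse to see a term of order $\log N$. We use instead the pixel-by-pixel sampler of [9, 13] with a random order, which is a localization scheme in the sense of [4]. We follow a few statistics along it, in the spirit of the differential equation method [17].

### 3.1 Conditional kernels

Fix generic sets $A,B$, possibly equal, and draw $X\sim\mathbb P_A$. We reveal the states of the pixels in an independent uniform order. Time is indexed by the number $m$ of hidden pixels, which decreases from $N$.

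Given the revealed states, the hidden pixels form a projection DPP [10]. We call its kernel $K$. The kernel obtained by conditioning $\mathbb P_B$ on the same states is called $K'$, and primes always refer to it. The two kernels have the same trace, denoted by $pm$.

At the next step, a hidden pixel $k$ is chosen uniformly. Its state $\chi$ equals 1 with probability $K_{kk}$, and the new kernel is

$$K_{ij}-\frac{\chi-K_{kk}}{K_{kk}(1-K_{kk})}K_{ik}K_{kj},\qquad i,j\ne k.\tag{4}$$

Set $S=(K-\rho I)/\sigma$ and $\kappa=(1-2\rho)/\sigma$. Then $S^2=I+\kappa S$. The step consists in forming

$$\widetilde S_{ij}=S_{ij}-\zeta S_{ik}S_{kj},\qquad\zeta=\frac{\sigma(\chi-K_{kk})}{K_{kk}(1-K_{kk})},\tag{5}$$

and deleting the index $k$. The same holds for $S'$, with the same $k$ and $\chi$.

For matrices, $\circ$ is the entrywise product, $\|\cdot\|$ the operator norm and $\|\cdot\|_2$ the Frobenius norm. The matrix $\Pi$ has all entries equal to $1/m$. We set

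$$W=S\circ\overline S,\qquad R=S\circ S,\qquad y_i=(K_{ii}-p)/\sigma.$$

To the pair $(S,S')$ we attach $V_1=S\circ\overline{S'}$, $V_2=S\circ S'$ and

$$F=\operatorname{Tr}V_1^2=\operatorname{Tr}V_2^2=\sum_{i,j}W_{ij}W'_{ij},\qquad G=\sum_iy_iy_i',\qquad\gamma=\operatorname{Tr}V_1^3+\operatorname{Tr}V_2^3.\tag{6}$$

At $m=N$, we have $y=y'=0$, and all these matrices are convolutions. The eigenvalues of $V_1$ (resp. $V_2$) are then the numbers $(a,b\circ g)$, where $g$ runs over translations (resp. symmetries). In particular $\operatorname{Tr}W^2=F_A$, and $F(N)\le\sqrt{F_AF_B}$.

For a Hermitian matrix $V$, we also set

$$\Theta(V)=\operatorname{Tr}\varphi(V),\qquad\varphi(\lambda)=\tfrac13\lambda^4(2+\lambda),\qquad\psi(\lambda)=\lambda(1-\lambda)\varphi'(\lambda).$$

Notice that $\varphi(\lambda)\ge\lambda^4/4$ for $\lambda\ge-5/4$.

### 3.2 Regular kernels

Fix a small $\delta>0$. We write $O_*(u)$ for a quantity bounded by $Cm^{c_0\delta}u$, where $c_0$ is an absolute constant. Only finitely many values of $c_0$ occur, and we take $\delta$ so small that $c_0\delta<1/100$ for all of them.

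**Definition 6 (Regular kernel)** *For $h\in\{1,2\}$, a projection kernel of size $m$ is $h$-regular if, for all $i,j$:*

- *(R1) $|S_{ij}|\le hm^{-1/2+3\delta}$;*
- *(R2) $(W^2)_{ii}\le hm^{-1+\delta}$;*
- *(R3) $\|y\|^2\le hm^{2\delta}$;*
- *(R4) $\Theta(W)\le1+hm^{-1/4}$ and $\Theta(R)\le hm^{-1/4}$.*

By Definition 1 and the description of the eigenvalues above, $K_A$ and $K_B$ are 1-regular.

Suppose that $K,K'$ are 2-regular and $m$ is large. Their diagonal entries are close to $\rho$, so (5) is well defined. Let $V=P\circ Q$ with $P,Q\in\{S,\overline S,S',\overline{S'}\}$. The rows of $P$ and $Q$ have squared norm $1+O_*(m^{-1/2})$. Hence (R1) and the Schur test give

$$V_{ij}=O_*(m^{-1}),\qquad\|V\|\le1+O_*(m^{-1/2}),\qquad\operatorname{Tr}\psi(V)\ge-O_*(m^{-1/2}).\tag{7}$$

The row sums of $W$ are $1+O_*(m^{-1/2})$, and so is its top eigenvalue. By (R4), its other eigenvalues are $O(m^{-1/16})$. Its top eigenvector is therefore within $O_*(m^{-1/2})$ of the constant unit vector. It follows that

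$$\|W-\Pi\|+\|R\|=O(m^{-1/16}),\qquad\big|(W^3)_{ij}-\tfrac1m\big|+|(R^3)_{ij}|=O_*(m^{-17/16}).\tag{8}$$

We denote by $\partial$ the increment during one step. Thus $\partial S_{ij}=\widetilde S_{ij}-S_{ij}$ and $\partial(V^2)_{ij}=\sum_{l\ne k}\widetilde V_{il}\widetilde V_{lj}-(V^2)_{ij}$. We use these formulas also when $k\in\{i,j\}$, after which the pair $(i,j)$ is no longer followed.

**Lemma 7 (One step)** *Let $K,K'$ be 2-regular, let $V=P\circ Q$ be as above, and set*

$$T_{ij}=\sum_{k,l}P_{ik}Q_{kj}\,(P\circ\overline Q)_{kl}\,Q_{il}P_{lj}.$$

*Conditionally on the past, the increments satisfy the following estimates.*

| Quantity | Maximal size | Second moment | Mean, multiplied by $m$ |
|---|---|---|---|
| $S_{ij}$, $S'_{ij}$ | $O_*(m^{-1})$ | $O(m^{-2+\delta})$ | $O(m^{-1/2+3\delta/2})$ |
| $\Theta(V)$ | $O_*(m^{-1})$ | $O_*(m^{-2})$ | $-\operatorname{Tr}\psi(V)+O_*(m^{-1/2})$ |
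| $(V^2)_{ij}$ | $O_*(m^{-3/2})$ | $O_*(m^{-4})$ | $(2V^3+2T-V^2)_{ij}+\frac2m1_{i=j}+O_*(m^{-17/16})$ |
| $F$ | $O_*(m^{-1/2})$ | $O_*(m^{-2})$ | $-2(F-1-\gamma)+O_*(m^{-1/16})$ |
| $G$ | $O_*(m^{-1/2})$ | $O_*(m^{-9/8})$ | $-(G-F+1)+O_*(m^{-1/16})$ |

*The last two lines also hold for the pairs $(S,S)$ and $(S',S')$. Moreover, $T_{ij}=O_*(m^{-17/16})$ if $V\in\{W,W'\}$, or if $V\in\{R,R'\}$ and $i\ne j$.*

The proof is in Appendix A.

### 3.3 Propagation of regularity

**Proposition 8** *There is a stopping time $\tau$ with $\mathbb P(\tau\ge m)\le Ce^{-m^{3\delta}}$ for all $m$, such that both kernels are 2-regular at all sizes $m>\tau$. For $\tau<m\le M\le N$, with sums over $m<s\le M$,*

$$\Theta(V(m))=\Theta(V(M))-\sum\frac{\operatorname{Tr}\psi(V(s))}{s}+O(m^{-1/3}),\tag{9}$$

$$F(m)=F(M)-2\sum\frac{F(s)-1-\gamma(s)}s+O(m^{-1/20}),\tag{10}$$

$$G(m)=G(M)-\sum\frac{G(s)-F(s)+1}s+O(m^{-1/20}).\tag{11}$$

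*These hold for every $V$ and for the three pairs. Besides, for hidden pixels $i\ne j$ at size $m>\tau$,*

$$\big|(W^2)_{ij}-\tfrac1m\big|+|(R^2)_{ij}|\le C\Big(\frac{\log^2N}N+m^{-21/20}\Big).\tag{12}$$

**Proof** Starting from $N$, cut time into blocks going from a size $M$ to $M'=\lfloor M/2\rfloor$. The sum of $1/s$ over a block lies in $[1/2,1]$.

We use Freedman's inequality [7]. If a real martingale has at most $M$ increments, bounded by $w$ and with conditional variances at most $v$, then it stays within $2(\sqrt{Mvu}+wu)$ of its starting point, except with probability $2e^{-u}$. In each block, apply it with $u=M^{4\delta}$ to the real and imaginary parts of the $O(M^2)$ sequences of centered increments in Lemma 7, stopped when 2-regularity is lost.

Let $\tau$ be the first size at which one of these bounds fails, or at which the size reaches a large constant $m_*$. A block contains a failure with probability at most $e^{-M^{3\delta}}$, which gives the tail bound.

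Suppose that both kernels are 1-regular at the start of a block. As long as no bound has failed and the previous kernels were 2-regular, summing Lemma 7 gives (9)–(11) inside the block. With (7) and (8), it also shows that, for both kernels:

- each $S_{ij}$ has moved by $O(M^{-1/2+5\delta/2})$;
- each $(W^2)_{ii}$ has increased by at most $C/M$;
- $\Theta(W)$ and $\Theta(R)$ have increased by at most $CM^{-1/3}$.

These changes are negligible compared with the tolerances in (R1), (R2) and (R4), which grow by a constant factor from $M$ to $M'$. So these three conditions hold with $h=2$ inside the block and with $h=1$ at its end.

For (R3), consider the pair $(S,S)$, for which $G\ge0$ and $0\le F\le CM^\delta$. By (11), $G$ increases by at most $CM^\delta$ between any two times of the block. This gives (R3) with $h=2$, and also $G(s)\ge G(M')-CM^\delta$. Inserting the latter in (11) yields

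$$G(M')\le\tfrac23G(M)+CM^\delta\le(M')^{2\delta}.$$

The pair $(S',S')$ is identical. Regularity follows by induction. The errors in (9)–(11) add up geometrically over the blocks.

Finally, let $Z$ be $(W^2)_{ij}-1/m$, or the real or imaginary part of $(R^2)_{ij}$, with $i\neq j$. Lemma 7 and (8) give

$$Z(m)=Z(M)-\sum_{m<s\le M}\frac{Z(s)}s+O(m^{-21/20}).$$

Apply this from the last change of sign of $Z$, or from $N$ if there is none. Since $|Z(N)|\le C\log^2N/N$ and one increment is $O_*(m^{-3/2})$, we obtain (12). ■

## 4. What one realization says about the frequencies

### 4.1 The likelihood

Let $L_B^{(m)}$ be the ratio of the probabilities, under $\mathbb P_B$ and $\mathbb U$, of the states revealed when $m$ pixels remain hidden. The step from size $s>\tau$ multiplies it by $1+u_s$, where

$$u_s=\frac{\sigma y_k'(\chi-p)}{p(1-p)},\qquad\mathbb E(u_s\mid\text{past})=\frac{G(s)}s+O_*(s^{-3/2}).$$

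Adding (11) and half of (10) gives, for $m>\tau$,

$$\sum_{m<s\le N}\frac{G(s)}s=\sum_{m<s\le N}\frac{\gamma(s)}s+\frac{F(N)}2-G(m)-\frac{F(m)}2+O(1).\tag{13}$$

By regularity, $|G(m)|+F(m)\le Cm^{2\delta}$. We set $m_0=\lceil(2\log N)^{1/(3\delta)}\rceil$, so that $\mathbb P(\tau\ge m_0)\le CN^{-2}$ and $m_0^{2\delta}=o(\log N)$.

**Proof of Theorem 3** Take $B=A$. By (8), $\gamma(s)=1+O_*(s^{-1/16})$. Hence the sum in (13) equals $\log(N/m)+O(F_A+m^{2\delta})$. As $F,G\ge0$, it is also at most $\log(N/m)+CF_A$.

The conditional mean of $\log(1+u_s)$ is the average over $k$ of the divergence between Bernoulli laws of parameters $K_{kk}$ and $p$. By Taylor's formula, it equals $G(s)/(2s)+O_*(s^{-3/2})$. The conditional second moment is at most $CG(s)/s$.

The last $\tau$ pixels contribute between 0 and $\mathbb E\tau=O(1)$ to the divergence. The chain rule and (13) with $m=\tau+1$ now give the first assertion. Stopping at $\max(m,\tau)$ gives in the same way

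$$\mathbb E_A\log L_A^{(m)}\le\tfrac12\log(N/m)+CF_A,\qquad1\le m\le N.\tag{14}$$

The martingale part of $\log L_A^{(m)}$, stopped at $\tau$, has variance $O(\log N)$. Consequently

$$\log L_A^{(m_0)}/\log N\to1/2\quad\text{in probability}.\tag{15}$$

Under the law in its numerator, a likelihood ratio is smaller than $u$ with probability at most $u$. Thus $L_A\ge L_A^{(m_0)}/\log N$ with probability tending to 1, and $\mathbb E_A(\log L_A)_-\le1$. So the negative part of $\log L_A-\frac12\log N$ has mean $o(\log N)$. By the first assertion, so does its positive part. ■

### 4.2 Distant frequency sets

Fix $0<\eta\le1/20$. Given a realization and an order, we say that $B$ *passes the test* if $L_B^{(m_0)}\ge N^{1/2-\eta}$. By (15), the true set passes with probability tending to 1. A wrong set almost never does, even if most of its frequencies are correct.

**Proposition 9** *If $A,B$ are generic and $d(A,B)\ge N^{1-\eta}$, then under $\mathbb P_A$ the set $B$ passes the test with probability at most $N^{-1/2+30\sqrt\eta}$.*

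**Proof** Let $V$ be $V_1$ or $V_2$, and write $\Theta(s)=\Theta(V(s))$.

*Initial value.* At size $N$, the eigenvalues $\lambda_g=(a,b\circ g)$ lie in $[-1,1-4N^{-\eta}]$ by (2). On this interval, $\varphi(\lambda)\le(1-4N^{-\eta})\lambda^2$. Since $\sum\lambda_g^2=F(N)\le\sqrt{\log N}$, at most $N^{1/4}\sqrt{\log N}$ eigenvalues exceed $N^{-1/8}$ in modulus. As $B$ is generic, the Gram matrix of the corresponding vectors $b\circ g$ has norm at most $1+N^{-1/5}$. The squares of these eigenvalues therefore sum to at most $1+N^{-1/5}$. The other eigenvalues contribute at most $N^{-1/4}\sqrt{\log N}$ to $\Theta$. Hence $\Theta(N)\le1-N^{-\eta}$.

*Decay.* We work on $\{\tau<m_0\}$. When $\Theta\le1$, every eigenvalue satisfies $\lambda\le\Theta^{1/5}$ and $\lambda\varphi'(\lambda)\ge2\varphi(\lambda)$, so

$$\operatorname{Tr}\psi(V)\ge\tfrac25\Theta(1-\Theta).$$

Consider a block starting at $M$, with initial and final values $\theta,\theta'$, and let $e=CM^{-1/3}$. By (7) and (9), $\Theta$ stays in $[\theta'-e,\theta+e]$ during the block. If $\theta+e\le1$, then (9) gives

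$$\theta'\le\theta-\tfrac15\theta'(1-\theta)+Ce.$$

While $\theta\ge1/2$, the gap $1-\theta$ is thus multiplied by at least $13/12$ in each block. This lasts at most $13\eta\log N+1$ blocks, during which $M\ge N^{1-10\eta}$, so that $e=o(N^{-\eta})$ as required. Afterwards $\theta'\le\frac{10}{11}\theta+Ce$. Therefore

$$\sum_{s>m_0}\frac{\Theta(s)}s\le14\eta\log N.$$

*Conclusion.* The quantity $F$ is at most the average of its values for $(S,S)$ and $(S',S')$. Applying (10) to these two pairs gives $\sum_{s>m_0}F(s)/s\le3\log N$. Since $|\operatorname{Tr}V^3|\le2\sqrt{F\Theta}$, the Cauchy–Schwarz inequality yields

$$\sum_{s>m_0}\frac{|\gamma(s)|}s\le26\sqrt\eta\log N.$$

By (13), the product of the factors $1+\mathbb E(u_s\mid\text{past})$ over $s>m_0$ is at most $N^{27\sqrt\eta}$. The ratio of $L_B^{(m)}$ to the corresponding partial product, stopped at $\tau$, is a non-negative martingale of mean 1. By Markov's inequality, $B$ passes with probability at most $N^{-1/2+\eta+27\sqrt\eta}+CN^{-2}$. ■

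### 4.3 Close frequency sets

Exact recovery also requires excluding sets that differ from $A$ in very few frequencies. Let $H(\mathbb P,\mathbb P')=\sum_X\big(\sqrt{\mathbb P(X)}-\sqrt{\mathbb P'(X)}\big)^2$.

**Proposition 10** *If $A,B$ are generic and $1\le d(A,B)\le N^{1-\eta}$, then*

$$H(\mathbb P_A,\mathbb P_B)\ge d(A,B)\,N^{-1+\eta/20}.$$

The proof is in Appendix B. The difference between the conditional kernels keeps its Frobenius norm while the number of hidden pixels decreases, so it becomes easier to detect.

## 5. Learning the kernel from several realizations

The estimator combines threshold decoding, as in Feinstein's coding theorem [6], with maximum likelihood. For the converse, we compare independent draws from the posterior. This device is familiar from work on the all-or-nothing phenomenon [12, 14].

Give each realization its own random order. A frequency set is *accepted* if it is generic and passes at least $(1-\eta)J$ of the $J$ tests. If $A$ is generic, it is accepted with probability tending to 1, by Markov's inequality. By Proposition 9, if $d(A,B)\ge N^{1-\eta}$ and $\eta$ is small, then

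$$\mathbb P_A(B\text{ is accepted})\le2^JN^{-(1/2-30\sqrt\eta)(1-\eta)J}\le N^{-(1/2-31\sqrt\eta)J}.\tag{16}$$

### 5.1 Above the threshold

**Proof of Theorem 4, part 1** Choose $\eta$ with $(1-62\sqrt\eta)(1+\varepsilon)>1$. Let $A_e$ maximize $\mathcal L_B=\prod_jL_B(X_j)$ among the accepted sets, and be arbitrary if there are none.

Suppose that $A$ is generic. There are $\binom Nn=N^{J^*/2}$ frequency sets. By (16), with probability tending to 1, no set at distance at least $N^{1-\eta}$ from $A$ is accepted.

For $1\le d\le N^{1-\eta}$, at most $2N^{2d+1}$ sets are at distance $d$ from $A$. For each generic one, Proposition 10 gives

$$\mathbb P_A(\mathcal L_B\ge\mathcal L_A)\le\Big(1-\tfrac12H(\mathbb P_A,\mathbb P_B)\Big)^J\le\exp\Big(-\frac{c\,d\,N^{\eta/20}}{\log N}\Big).$$

The sum of these probabilities tends to 0. Since $A$ is accepted with probability tending to 1, the result follows. ■

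### 5.2 Below the threshold

**Proof of Theorem 4, part 2** Let the data include the random orders and the randomness of the estimator. Given the data, draw $A'$ from the posterior, which gives mass $\mathcal L_B/\mathcal Z$ to $B$, where $\mathcal Z=\sum_B\mathcal L_B$. We first show that $q(A,A')\to0$ in probability.

The ratio $\mathcal Z/\binom Nn$ is the density of the realizations with respect to $\mathbb U^{\otimes J}$. Hence $\mathcal Z\ge\binom Nn/N$ with probability at least $1-1/N$. Moreover, $A'$ and $A$ have the same joint law with the data. So, with probability tending to 1, $A$ is generic, $A'$ is accepted, and $\mathcal L_{A'}\le N^{(1/2+\eta)J}$. The last bound follows from Theorem 3 and Markov's inequality.

Fix $q_0>0$. Only $e^{o(N)}$ sets are within distance $N^{1-\eta}$ of $A$. Using (3) and (16) for the others, we obtain

$$\mathbb P(q(A,A')\ge q_0)\le o(1)+\frac{N^{1+(1/2+\eta)J}}{\binom Nn}\left(e^{o(N)}+\binom Nne^{-cq_0^2N}N^{-(1/2-31\sqrt\eta)J}\right).$$

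The first product tends to 0 if $\eta<\varepsilon/2$. Since $J\log N\le2N$, the second is at most $N\exp((64\sqrt\eta-cq_0^2)N)$, where $c$ depends only on $\rho_0$. It tends to 0 for small $\eta$.

Now suppose that $\mathbb P(q(A_e,A)\ge q_0)\ge\alpha>0$ along a subsequence. Fix an integer $r>2/q_0^2$, and draw $A_1,\dots,A_r$ independently from the posterior. By Jensen's inequality, all of them have overlap at least $q_0$ with $A_e$ with probability at least $\alpha^r$. On this event, suitable images $a_i\circ g_i$ have a sum of norm at least $rq_0$, so

$$r^2q_0^2\le r+r^2\max_{i\ne j}q(A_i,A_j).$$

The maximum is then at least $q_0^2/2$. This is a contradiction, since each pair $(A_i,A_j)$ has the law of $(A,A')$. ■

### 5.3 Non-projection kernels

**Proof of Proposition 5** A DPP is characterized by the moments $\mathbb E\prod_{i\in I}(1_{i\in X}-\rho)$, which are the principal minors of $K-\rho\,\mathrm{Id}$. The new process is therefore obtained from $\mathbb P_A$ by keeping each state with probability $t$, and otherwise replacing it by an independent Bernoulli variable of parameter $\rho$.

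Apply the same operation to $\mathbb U$. The number $m$ of replaced pixels is at least $(1-t)N/2$, except with exponentially small probability. For generic $A$, data processing and (14) bound the divergence between the two resulting laws by $CF_A$, where $C$ now depends on $t$.

Condition on $A$ being generic. By Proposition 2, the joint law of $A$ and the realizations has divergence at most $CJ$ from a law under which they are independent. Under the latter, the event $q(A_e,A)\ge q_0$ has probability at most $e^{-cq_0^2N}$, by (3). Applying data processing to this event bounds its true probability by $(CJ+\log2)/(cq_0^2N)$, which tends to 0. ■

## 6. Conclusion

When $m$ pixels of a generic projection DPixP remain hidden, revealing the next one gives about $1/(2m)$ nats. The threshold $J^*$ comes from the divergence of the harmonic series. Resampling any fixed proportion of the pixels cuts this series off and removes the logarithmic gain.

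The results concern typical frequency sets, and do not cover highly structured ones such as discs. Our estimator also searches through exponentially many sets. We do not know whether a polynomial-time method can succeed with $o(N)$ realizations.

## Appendix A. Proof of Lemma 7

Let $\zeta_P$ be $\zeta$ or $\zeta'$, according to the kernel from which $P$ comes. These variables are real and bounded. Since $K_{kk}-K'_{kk}=\sigma(y_k-y'_k)$, condition (R1) gives

$$|\mathbb E(\zeta_P\mid k)|\le C|y_k-y_k'|=O_*(m^{-1/2}),\qquad\mathbb E(\zeta_P\zeta_Q\mid k)=1+O_*(m^{-1/2}).\tag{17}$$

We use nothing else about them, so the computations apply to the three pairs. Recall that $\|P\|,\|Q\|\le1/\sigma$.

*The entries.* By (R2), $\sum_k|S_{ik}S_{kj}|^2=(W^2)_{ij}\le2m^{-1+\delta}$. The first line of the table follows from (5), (17), (R3) and the Cauchy–Schwarz inequality.

*The quantity $\Theta$.* Before the deletion, $V$ becomes $\widetilde V=V+E+E'$, where

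$$E_{il}=-\zeta_PP_{ik}P_{kl}Q_{il}-\zeta_QQ_{ik}Q_{kl}P_{il},\qquad E'_{il}=\zeta_P\zeta_QV_{ik}V_{kl}.$$

The entries of $E$ are $O_*(m^{-3/2})$, and those of $E'$ are $O_*(m^{-2})$. Each term of $E$ is $Q$ or $P$ multiplied on both sides by diagonal matrices of norm $O_*(m^{-1/2})$. Thus $\|E\|+\|E'\|=O_*(m^{-1})$. Since $\|V\|_2=O_*(1)$, for $r=4,5$ we have

$$\operatorname{Tr}\widetilde V^r=\operatorname{Tr}V^r+r\operatorname{Tr}(V^{r-1}E)+r\zeta_P\zeta_Q(V^{r+1})_{kk}+O_*(m^{-2}).$$

The two middle terms are $O_*(m^{-1})$, and by (17) the first of them has mean $O_*(m^{-3/2})$. Deleting $k$ removes the closed paths through $k$, of total weight $r(V^r)_{kk}+O_*(m^{-3/2})=O_*(m^{-1})$. Hence

$$m\,\mathbb E\,\partial\operatorname{Tr}V^r=-r\operatorname{Tr}(V^r-V^{r+1})+O_*(m^{-1/2}),$$

which gives the second line.

*The entries of $V^2$.* We have

$$\partial(V^2)_{ij}=(VE+EV)_{ij}+(VE'+E'V+E^2)_{ij}-V_{ik}V_{kj}+O_*(m^{-5/2}).$$

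The first bracket is a sum of four terms of the same type, one of which is

$$-\zeta_PP_{kj}\sum_lv_lP_{lk},\qquad v_l=V_{il}Q_{lj}.$$

The vector $v$ does not depend on $k$ and has norm $O_*(m^{-1})$. As $\|P\|\le C$, this term is $O_*(m^{-3/2})$ and has second moment $O_*(m^{-4})$. By (17), its mean is $O_*(m^{-5/2})$.

The remaining terms are $O_*(m^{-2})$. Up to $O_*(m^{-3/2})$, their mean multiplied by $m$ is

$$(2V^3-V^2)_{ij}+\sum_{k,l}(P_{ik}P_{kl}Q_{il}+Q_{ik}Q_{kl}P_{il})(P_{lk}P_{kj}Q_{lj}+Q_{lk}Q_{kj}P_{lj}).$$

In the double sum, each of the two mixed products gives $T_{ij}$. Another product gives

$$\sum_{k,l}(P_{ik}P_{kj})\,|P_{kl}|^2\,(Q_{il}Q_{lj}).$$

The two vectors in parentheses have norm $O_*(m^{-1/2})$. By (8), we may replace $|P_{kl}|^2$ by $1/m$ with an error $O_*(m^{-17/16})$. We obtain $\frac1m(P^2)_{ij}(Q^2)_{ij}=\frac1m1_{i=j}+O_*(m^{-3/2})$. The last product is symmetric, and the third line follows.

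The same argument bounds $T_{ij}$. If $V=W$, the middle matrix in $T_{ij}$ is $R$, of norm $O(m^{-1/16})$. If $V=R$, it is $W$, and replacing it by $\Pi$ gives $\frac1m((S^2)_{ij})^2=O_*(m^{-2})$ for $i\ne j$.

*The quantity $F$.* For $V=V_1$, we have $T_{ii}=(V_2^3)_{ii}$ and

$$\partial F=\sum_i\partial(V^2)_{ii}-(V^2)_{kk}+O_*(m^{-3/2}).$$

Summing the third line over $i$ gives the fourth.

*The quantity $G$.* Before the deletion, the centered diagonal $y$ becomes $\widetilde y=y-\zeta(I-\Pi)We_k$, where $e_k$ is the $k$-th basis vector. Deleting $k$ and centering again subtracts $\frac m{m-1}\widetilde y_k\widetilde y'_k$ from the scalar product. Thus

$$\partial G=-\zeta(Wy')_k-\zeta'(W'y)_k+\zeta\zeta'\Big((WW')_{kk}-\frac1m\Big)-y_ky_k'+O_*(m^{-3/2}).$$

The vectors $Wy'$ and $W'y$ have entries $O_*(m^{-1/2})$. Since $\Pi y=\Pi y'=0$, their norms are $O_*(m^{-1/16})$ by (8). So the first two terms have second moment $O_*(m^{-9/8})$ and, by (17) and (R3), mean $O_*(m^{-17/16})$. The next two terms are $O_*(m^{-1})$, with total mean $(F-1-G)/m+O_*(m^{-3/2})$. ■

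## Appendix B. Proof of Proposition 10

Replacing $B$ by some $gB$, we assume that $|A\setminus B|=d(A,B)=d$. Suppose, for a contradiction, that

$$H:=H(\mathbb P_A,\mathbb P_B)<dN^{-1+\eta/20}.$$

We apply Section 3 with $\delta$ small compared with $\eta$, down to the size $m_1=\lceil N^{1-\eta/10}\rceil$. Set

$$\Delta=S-S',\qquad\Xi=\sum_i\Delta_{ii}^2,\qquad\beta_j=\tfrac12(S^2+S'^2)_{jj}-(SS')_{jj}=(S\Delta)_{jj}-\tfrac\kappa2\Delta_{jj}.$$

Then $\operatorname{Re}\beta_j=\frac12\|\Delta e_j\|^2$ and $|\beta_j|\le C\|\Delta e_j\|$. At size $N$, we have $\beta_j=d/(\sigma^2N)$ and $\|\Delta\|_2^2=2d/\sigma^2$.

The rank of $K-K'$ never increases. Indeed, (4) is a Schur complement of $\mathsf K=K-(1-\chi)e_ke_k^T$. A vector $v$ on the remaining pixels has a unique extension $\widehat v$ with $(\mathsf K\widehat v)_k=0$, and its image under (4) is $\mathsf K\widehat v$. If $(K-K')\widehat v=0$, the two new kernels therefore agree on $v$. Since the initial rank is $2d$ and $\|K-K'\|\le1$, we always have $\|\Delta\|_2^2\le2d/\sigma^2$.

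### B.1 Small minors and the Hellinger distance

Let $H_m$ be the value of $H(\cdot,\cdot)$ for the two conditional laws at size $m$. For a fixed order, consider the law that follows $\mathbb P_A$ on the revealed pixels and the conditional law of $\mathbb P_B$ on the others. The triangle inequality and the contraction of $H$ under marginalization give

$$\mathbb E(H_m1_{\tau<m})\le4H.\tag{18}$$

Let $m>\tau$, $z_i=(1_{i\in X}-\rho)/\sigma$ and $z_I=\prod_{i\in I}z_i$. The two conditional means of $z_I$ are $\det S_I$ and $\det S'_I$. As $z_i^2=1+\kappa z_i$, the mean of $z_Iz_{I'}$ is $O_*(m^{-|I\triangle I'|/2})$ under both laws when $|I|,|I'|\le3$.

Let $f=\sum_{|I|\le3}c_Iz_I$. Grouping the pairs $I,I'$ by their intersection $I_0$ and using Cauchy–Schwarz, we bound both second moments of $f$ by

$$O_*(1)\sum_{I_0}\Big(\sum_{I\supset I_0}|c_I|m^{-|I\setminus I_0|/2}\Big)^2=O_*\Big(\sum_Ic_I^2\Big).$$

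The squared difference of the two means of $f$ is at most $2H_m$ times the sum of these second moments. Choosing $c_I=\det S_I-\det S'_I$ gives $\sum_Ic_I^2=O_*(H_m)$.

Write $\pi_{ijk}=\operatorname{Re}(S_{ij}S_{jk}S_{ki})$. The minors of sizes two and three are

$$S_{ii}S_{jj}-W_{ij}\qquad\text{and}\qquad2\pi_{ijk}+S_{ii}S_{jj}S_{kk}-S_{ii}W_{jk}-S_{jj}W_{ik}-S_{kk}W_{ij}.$$

For both kernels, $\sum_iS_{ii}^2$ and $\|W\|_2$ are $O_*(1)$. Treating the sizes one, two and three in turn, we get

$$\Xi+\sum_{i\ne j}(W_{ij}-W'_{ij})^2+\sum_{i,j,k\text{ distinct}}(\pi_{ijk}-\pi'_{ijk})^2=O_*(H_m).\tag{19}$$

### B.2 The conditional kernels stay apart

For vectors or scalars, let $\mathsf b(u,v)=\frac12\|u\|^2+\frac12\|v\|^2-\sum_lu_l\overline{v_l}$. If $s_j$ is the $j$-th row of $S$, then $\beta_j=\mathsf b(s_j,s_j')$.

One step replaces $s_j$ by $s_j-\alpha s_k$, where $\alpha=\zeta S_{jk}$. It then removes the coordinate $\mu S_{jk}$, where $\mu=1-\zeta S_{kk}$. Set $\nu_k=1+\frac\kappa2(S_{kk}+S'_{kk})$. Expanding, and using that $S_{jk}(S^2)_{kj}$ is real, we find

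$$\partial\beta_j=\ell_{jk}+\nu_k\mathsf b(\alpha,\alpha')+\alpha\overline{\alpha'}\beta_k+\tfrac\kappa4\Delta_{kk}(|\alpha|^2-|\alpha'|^2)-\mathsf b(\mu S_{jk},\mu'S'_{jk}),$$

where $\ell_{jk}=-\zeta S_{jk}(S\Delta)_{kj}+\zeta'S'_{kj}(\Delta S')_{jk}$. For real $\zeta,\zeta'$ and scalars $u,v$,

$$\mathsf b(\zeta u,\zeta'v)=\zeta\zeta'\mathsf b(u,v)+\tfrac12(\zeta-\zeta')(\zeta|u|^2-\zeta'|v|^2).$$

Moreover $|\zeta-\zeta'|+|\mu-\mu'|\le C|\Delta_{kk}|$. Hence

$$\partial\beta_j=\ell_{jk}+(\nu_k\zeta\zeta'-\mu\mu')\,\omega_{jk}+\zeta\zeta'(V_1)_{jk}\beta_k+r_{jk},\tag{20}$$

where $\omega_{jk}=\mathsf b(S_{jk},S'_{jk})=O_*(m^{-1/2}|\Delta_{jk}|)$ and

$$r_{jk}=O_*\big(m^{-1/2}|\Delta_{kk}||\Delta_{jk}|+m^{-1}\Delta_{kk}^2\big).$$

The coefficient of $\omega_{jk}$ is real and bounded. By (17), its mean given $k$ is $O_*(m^{-1/2})$.

*The vector $\beta$ stays small.* For either value of $\chi$, the squared moduli of the first three terms of (20) sum over $j,k$ to $O_*(d/m)$. Those of $r_{jk}$ sum to $O_*(d/m^2)$. With (17), this gives, conditionally on the past,

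$$\mathbb E\|\partial\beta\|^2=O_*(dm^{-2}),\qquad\big\|\mathbb E\,\partial\beta-\tfrac1mV_1\beta\big\|=O_*(\sqrt d\,m^{-3/2}).$$

Deleting a coordinate can only decrease the norm, and $\|V_1\|\le3/2$. So the conditional mean of $\|\beta\|^2$ after the step is at most $(1+4/m)\|\beta\|^2+O_*(dm^{-2})$. By iteration, for $m\ge m_1$,

$$\mathbb E(\|\beta(m)\|^21_{\tau<m})\le CN^{c_0\delta}\Big(\frac Nm\Big)^5\frac{d^2}N\le CdN^{-\eta/2+c_0\delta}.\tag{21}$$

*The norm of $\Delta$ stays large.* We have

$$\tfrac12\partial\|\Delta\|_2^2=\operatorname{Re}\sum_{j\ne k}\partial\beta_j-\operatorname{Re}\beta_k.$$

Consider the contributions of the terms of (20) to the conditional mean.

- Since $|\mathbb E(\zeta_P\mid k)|\le C|\Delta_{kk}|$, Cauchy–Schwarz bounds the contribution of $\ell$ by $C\sqrt{d\Xi}/m$. That of $r$ is $O_*(\sqrt{d\Xi}/m)$.
- Since $\operatorname{Re}\omega_{jk}=\frac12|\Delta_{jk}|^2$, the contribution of $\omega$ is $O_*(dm^{-3/2})$.
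- We have $\sum_j(V_1)_{jk}=\nu_k-\overline{\beta_k}$, and $(V_1)_{kk}$ is real and $O_*(1/m)$. So the third term, together with $-\operatorname{Re}\beta_k$, contributes $O_*(dm^{-3/2}+\|\beta\|^2/m)$.

Sum over the steps down to $\max(m_1,\tau)$, and use (18), (19) and (21). The mean of $\|\Delta\|_2^2$ changes by at most

$$CN^{c_0\delta}\log N\,\big(\sqrt{dH}+dm_1^{-1/2}+dN^{-\eta/2}\big)=o(d).$$

Since $\mathbb P(\tau\ge m_1)\to0$ and $\|\Delta\|_2^2\le2d/\sigma^2$, we obtain

$$\mathbb E(\|\Delta(m_1)\|_2^2\,1_{\tau<m_1})\ge d.\tag{22}$$

### B.3 The difference is visible on triples

Take $m=m_1>\tau$, and let

$$\Lambda_{ijk}=\Delta_{ij}S_{jk}S_{ki}+S_{ij}\Delta_{jk}S_{ki}+S_{ij}S_{jk}\Delta_{ki}.$$

The difference $\pi_{ijk}-\pi'_{ijk}-\operatorname{Re}\Lambda_{ijk}$ consists of terms with at least two factors $\Delta$. Their squares sum to $O_*(m^{-1}\sum_j\|\Delta e_j\|^4)=O_*(\|\beta\|^2/m)$. The triples with a repeated index contribute $O_*(\Xi/m+d/m^2)$ to $\sum|\Lambda_{ijk}|^2$. By (19),

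$$\sum_{i,j,k}(\operatorname{Re}\Lambda_{ijk})^2=O_*\big(H_m+\|\beta\|^2/m+d/m^2\big).\tag{23}$$

For a lower bound, use $2(\operatorname{Re}\Lambda)^2=|\Lambda|^2+\operatorname{Re}(\Lambda^2)$. With $Y=\Delta\circ\overline S$ and $Y_0=\Delta\circ S$,

$$\sum|\Lambda_{ijk}|^2=3\sum_{i,j}|\Delta_{ij}|^2(W^2)_{ji}+6\operatorname{Re}\operatorname{Tr}(Y\overline YW),$$

$$\sum\Lambda_{ijk}^2=3\sum_{i,j}\Delta_{ij}^2(R^2)_{ji}+6\operatorname{Tr}(Y_0^2R).$$

We have $\|Y\|_2^2=\|Y_0\|_2^2=O_*(d/m)$. By (8), the last trace is $O_*(dm^{-17/16})$. Up to the same error, the first trace equals

$$\operatorname{Tr}(Y\overline Y\Pi)=\frac1m\sum_j\big((S\Delta)_{jj}\big)^2=O\Big(\frac{\|\beta\|^2+\Xi}m\Big).$$

In the two double sums, the terms $i=j$ contribute $O_*(\Xi/m)$. For $i\ne j$, (12) gives $(W^2)_{ji}=(1+o(1))/m$ and $(R^2)_{ji}=o(1/m)$. Comparing with (23), and using (19) for $\Xi$, we conclude that

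$$\|\Delta\|_2^2=O_*\big(mH_m+\|\beta\|^2+dm^{-1/16}\big).$$

Take expectations and use (18), (21) and (22). This yields

$$d\le CN^{c_0\delta}\big(m_1H+dN^{-\eta/2}+dm_1^{-1/16}\big)\le CdN^{c_0\delta-\eta/20}.$$

For $\delta$ small compared with $\eta$ and $N$ large, this is impossible. ■
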